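# Learning Canonical Register Automata by Substitution

Claude

*Autonomous unpublished manuscript*

**Abstract.** Howar, Steffen, Jonsson, and Cassel bounded the number of membership and equivalence queries needed to learn a regular data language in terms of its canonical register automaton. We give a short proof of their theorem, with the same bounds, for actions of any arity and with no prior knowledge of the automaton's size. It rests on one partial operation on residual languages, the substitution of one data value for another. Hypotheses are defined by two equations, and each counterexample refutes one of them. Besides the existence of the canonical automaton, we use a classical bound on chains of permutation groups. The theorem counts queries only, and we make no claim about running time.

## 1 Introduction

Active learning builds a model of a component by testing it. When the component stores identifiers or passwords and compares them with later inputs, register automata are a natural choice of model. Howar et al. [9] showed that the canonical register automata of Cassel et al. [3] can be learned with

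$$O(t+nr)\ \text{equivalence queries and}\ \ O\big(tnr\,(np)^r+(t+nr)\,pm\,3^{pm}\big)\ \text{membership queries.}$$

Here $n$, $t$, and $r$ count the locations, transitions (with conjunctive guards), and registers of the canonical automaton. The largest arity is $p$, and $m$ is the largest number of actions in a counterexample. The parameters $p$, $r$, and $m$ are taken to be at least 1.

The main difficulty is that a counterexample may contain accidental equalities, which must not become transitions. An equality is accidental exactly when the behavior after it arises from the behavior after a fresh value by *substitution*. We show that substitution obeys a simple recursion, and that its outcome can therefore be certified with $O(3^{pm})$ queries.

This removes most of the original machinery. The table holds plain query answers, with no minimal closures to compute. It needs no register-consistency condition. No guards or assignments have to be assembled from it, since the hypothesis is specified as a language. In exchange, the learner performs searches between queries that are effective but not meant for practical use.

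**Related Work.** Our outline follows [9], which builds on Angluin's tables [1] and on the counterexample analysis of Rivest and Schapire [12]. Undoing the equalities of a counterexample one by one, and trimming a suffix to its relevant values, are ideas from steps A and B of [9]. Our certificates replace the candidate search of step A and prove that the equality found is essential. For certificates in query learning generally, see [8]. The later algorithms $SL^*$ [4], $SL^\lambda$ [5], and $SL^\lambda_=$ [6] store symbolic decision trees and maintain several closedness and consistency conditions.

From Moerman et al. [10] we take the treatment of rows as finitely supported sets, and the measurement of progress by orbits, supports, and symmetries. Their bounds refer to the minimal nominal automaton, which also has states for accidental equalities. The bound on subgroup chains is Babai's [2]. It was applied to equivalence testing of register automata in [11].

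**Organization.** Section 2 recalls the canonical automaton. Section 3 develops substitution, the hypotheses, and the analysis of counterexamples, and ends with the theorem. Section 4 shows a small run, and Section 5 concludes.

## 2 Register automata and decision trees

Fix an infinite set $D$ of *values* and a finite set $A$ of *actions*, each of arity at most $p$. We write a *data word* as a string over $A\cup D$ in which each action is followed by its parameters. The length $|w|$ counts all letters. Permutations of $D$ are called *renamings*, and an *orbit* is a class under renaming. A *data language* is a function from strings to $\{+,-\}$ that is invariant under renaming and accepts only data words.

A *register automaton* has finitely many locations, registers, and transitions. A transition reads an action with its parameters, checks a conjunction of equalities and negated equalities, and reassigns the registers. The automaton is a *DRA* if every run can be continued on every input and all runs on the same word give the same verdict. The languages of DRAs are called *regular*.

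A finite set $X\subset D$ *supports* an object if every renaming that fixes $X$ pointwise fixes the object. Such an object has a least support, written $\mathrm{supp}$ [7]. A *behavior* is a finitely supported function $R$ from strings to $\{+,-\}$. Its *residual* after $u$ is given by $R_u(v)=R(uv)$. Its *truncation* $R|_N$ agrees with $R$ up to length $N$ and rejects all longer strings.

**Definition 1 (Trees).** An (infinite) *tree* $T$ over a finite set $X\subset D$ of *names* consists of

- a verdict,
- a subtree over $X$ for each action,
- a subtree over $X$ for each name in some set of *tested* names from $X$, and
- a *default* subtree over $X\cup\{z\}$, where $z\notin X$ is a bound name.

Names act as registers, and each name in $X$ initially holds itself. On an action, a run enters the corresponding subtree. On a value $d$, it enters the subtree of any tested name holding $d$. If there is none, it stores $d$ in $z$ and enters the default subtree. $T$ *computes* $R$ if every run on every string $v$ ends with verdict $R(v)$. By $T[y:=x]$ we mean $T$ started with the value $x$ in register $y$. □

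A path *spells* the string of its actions, tested names, and bound names. The only run on that string follows that path.

These are the constraint decision trees of [3], read letter by letter. The following result defines the automaton that is to be learned.

**Fact (Cassel et al. [3]).** Every data language $\mathcal L$ is computed by a *least* tree $K(\mathcal L)$, whose paths occur in every tree computing $\mathcal L$. The strings it spells, and their renamings, are called *essential*. The language is regular if and only if the residuals of its essential data words form finitely many orbits. The *canonical DRA* then has one location for each orbit. The location of an essential word $u$ stores $\mathrm{supp}(\mathcal L_u)$ in registers. It has one transition for each path of $K(\mathcal L)$ that continues $u$ by one action with its parameters. □

We count transitions in this way throughout. (The example in [9] counts two ways of failing a login as one transition. With conjunctive guards they are two.)

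Every behavior $R$ also has a least tree $K(R)$, and *the subtree of $K(R)$ at a path spelling $u$ is $K(R_u)$*. To see this, first let $R$ be a language. In the tree for $R$ that tests every name everywhere, no run holds a value twice. So any tree for $R_u$ can be grafted onto it at $u$, and the result still computes $R$. Hence the subtree of $K(R)$ at $u$, which computes $R_u$, is least.

An arbitrary behavior is the residual of a language after a list of distinct values, if each letter is regarded as an action of arity 0 or 1. This gives both claims in general. By leastness, the choice of the supporting set $X$ does not affect $K(R)$.

## 3 Active learning by substitution

The learner knows only the actions of a regular data language $\mathcal L$. A *membership query* returns $\mathcal L(w)$. An *equivalence query* submits a DRA and returns either *yes* or a data word that the DRA misclassifies.

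### 3.1 Substitution in residuals

**Definition 2 (Substitution).** For distinct values $x,y$, we write $R[y:=x]=R'$ if there is a tree $T$, called a *witness*, such that $T$ computes $R$ and $T[y:=x]$ computes $R'$. □

Let $T$ be a witness over $X\ni x,y$. Make it the default subtree, with bound name $y$, of a new root over $X\setminus\{y\}$. Let this root test every name except $x$, and let all its other subtrees reject everything. The new tree computes a behavior $Q$ with $Q_y=R$ and $Q_x=R'$. By leastness, the root of $K(Q)$ does not test $x$. So its default subtree, which is $K(R)$, is a witness too.

Next, let $z$ be fresh. If the root of $K(R)$ does not test the name $c$, then its default subtree witnesses $R_z[z:=c]=R_c$. Conversely, if this equation holds, then the default subtree $K(R_z)$ witnesses it. A test of $c$ could then be deleted, so there is none.

A witness for $R$ becomes one for $R|_N$ if all nodes deeper than $N$ are made rejecting. Conversely, there are only finitely many choices for any bounded top part of a tree over $X$. By König's lemma, witnesses for all truncations thus give a witness for $R$. Finally, an accepting run of $T[y:=x]$ follows a path that spells a string accepted by $R$. In summary:

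**Proposition 1.**

1. If $R[y:=x]$ is defined, then $K(R)$ is a witness. In particular, the result is unique, and it is supported by $X\setminus\{y\}$ whenever $X\ni x$ supports $R$.
2. The root of $K(R)$ tests $c$ if and only if the equation $R_z[z:=c]=R_c$ fails.
3. $R[y:=x]=R'$ if and only if $(R|_N)[y:=x]=R'|_N$ for all $N$.
4. Every string accepted by $R[y:=x]$ differs only in its values from a string accepted by $R$. □

**A recursion.** Abbreviate $R[y:=x]$ to $\mu R$, and fix a support $X\ni x,y$ of $R$. Call $c\in\{x,y\}$ *needed* if the root of $K(R)$ tests it.

Suppose that $\mu R$ is defined. On a letter $d\notin\{x,y\}$, the trees $K(R)$ and $K(R)[y:=x]$ take the same edge. If $c$ is needed, or if neither $x$ nor $y$ is, then the edge that $K(R)$ takes on $c$ is open to $K(R)[y:=x]$ on $x$. The subtrees reached therefore witness

$$
\begin{aligned}
\mu(R_d)&=(\mu R)_d &&\text{for } d\notin\{x,y\},\\
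\mu(R_c)&=(\mu R)_x &&\text{for } c\in\{x,y\},\text{ if $c$ is needed or neither is.}
\end{aligned}\tag{1}
$$

(In a default subtree, first replace the bound name by the value read. If a node now tests one name twice, drop one of the two branches. This only removes runs.) Three conditions follow:

- (i) $\mu(R_d)$ is defined for every letter $d\notin\{x,y\}$ and for every needed $d$.
- (ii) At least one of $\mu(R_x)$ and $\mu(R_y)$ is defined.
- (iii) If both $x$ and $y$ are needed, then $\mu(R_x)=\mu(R_y)$.

Conversely, assume (i)–(iii). At the root of $K(R)$, add any missing tests of names in $X\setminus\{x,y\}$. If neither $x$ nor $y$ is needed, also test one of them provided by (ii). Attach least subtrees to the new tests. The resulting tree computes $R$. Now start it with $y:=x$. On $x$, it enters a subtree $K(R_c)$ for which $\mu(R_c)$ is defined, and by (iii) the choice of $c$ does not matter. On any other letter, it enters a single subtree covered by (i), the value $y$ now being fresh. By Proposition 1.1, all runs on any one string agree. This proves:

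**Proposition 2.** $\mu R$ is defined if and only if (i)–(iii) hold. In that case (1) holds and $(\mu R)(\varepsilon)=R(\varepsilon)$. □

**Certificates.** A string is *$(N,k)$-small* if it has at most $N$ letters, of which at most $k$ are values. Let $R$ accept only such strings. A set $W$ of small strings *certifies* a statement about $Q$ if the statement holds for every behavior $Q$ that is supported by $X$ and agrees with $R$ on $W$. We prove three claims by induction on $N$, for all $k,X,R,x,y$ at once.

- (a) If $\mu R$ is defined and $v$ is small, then at most $3^k$ strings certify that $\mu Q$ is undefined or agrees with $\mu R$ at $v$.
- (b) If $\mu R$ is undefined, then at most $2\cdot3^k$ strings certify that $\mu Q$ is undefined.
- (c) If $c$ is needed for $R$, then at most $2\cdot3^{k-1}$ strings certify that it is needed for $Q$.

A certificate for $R_d$ is used by prefixing its strings with $d$. Passing to $R_d$ lowers $N$ by one. If $d$ is a value, it also lowers $k$ by one and adds $d$ to $X$. Where a bound would become negative, $R_d$ rejects everything, and substitution leaves it unchanged. Such residuals make no name needed and violate none of (i)–(iii), so the induction never reaches them.

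For (c), the equation $R_z[z:=c]=R_c$ fails. If its left side is undefined, apply (b) to $R_z$. Otherwise the two sides differ at some $v'$, which is $(N-1,k-1)$-small by Proposition 1.4. Apply (a) to $R_z$ and $v'$, and add the string $cv'$. Either way, the equation fails for $Q$ as well.

For (a), we may assume that $y$ does not occur in $v$, since $X\setminus\{y\}$ supports both $\mu R$ and $\mu Q$. If $v=\varepsilon$, take $\{\varepsilon\}$. If $v=dv'$ with $d\ne x$, apply (a) to $R_d$ and $v'$. If $v=xv'$, there are two cases.

- Some $c$ is needed for $R$. Use (c), and apply (a) to $R_c$ and $v'$. By (1), these $2\cdot3^{k-1}+3^{k-1}$ strings suffice.
- Neither is needed. Apply (a) with $v'$ to both $R_x$ and $R_y$. This suffices because, when $\mu Q$ is defined, $(\mu Q)_x$ equals $\mu(Q_x)$ or $\mu(Q_y)$.

For (b), we certify the failure of one of (i)–(iii).

- If (i) fails at $d$, apply (b) to $R_d$, and add (c) if $d\in\{x,y\}$.
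- If (ii) fails, apply (b) to $R_x$ and $R_y$.
- Otherwise both names are needed, and $\mu(R_x)$ and $\mu(R_y)$ differ at some $(N-1,k-1)$-small string. Use (c) twice, and (a) twice for that string. This takes at most $6\cdot3^{k-1}$ strings.

The induction is complete:

**Proposition 3.** Claims (a)–(c) hold for every behavior that accepts only $(N,k)$-small strings. □

### 3.2 Hypothesis construction

A *test* is a data word $v$ together with a list of some of its distinct values, called *slots*. To run it on a behavior $R$ with a tuple $\bar d$ of distinct values, put $\bar d$ in the slots. Replace the other values of $v$ injectively by values outside $\bar d$ and $\mathrm{supp}(R)$, and evaluate $R$ on the result.

For a set $V$ of tests, let $\mathrm{row}(R)$ be the set of accepted pairs (test, $\bar d$). Renamings act on the component $\bar d$. We have $\mathrm{row}(\pi R)=\pi\,\mathrm{row}(R)$, so $\mathrm{supp}(R)$ supports the row. We write $\mathrm{row}(u)$ for $\mathrm{row}(\mathcal L_u)$.

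**Definition 3 (Table).** A *table* consists of a finite set $V$ of tests, two sets $Sp\subseteq U$ of essential data words of $\mathcal L$, and the rows of these words. Both sets are finite unions of orbits. Writing $P$ for the set of string prefixes of words in $U$, we require:

- $\varepsilon\in Sp$, and every other word of $U$ extends a word of $Sp$ by one action with its parameters.
- $u\alpha\in P$ for all $u\in Sp$ and $\alpha\in A$.
- If $u\in P$ is not a data word, then completing its last action with distinct fresh values gives a word of $U$. □

The last two requirements can always be restored, since appending an action or a fresh value keeps a string essential. Initially $Sp=\{\varepsilon\}$, and $V$ contains only the empty word.

Whenever the row of a word in $U$ is not the row of any word in $Sp$, we add that word's orbit to $Sp$ and extend $U$ as required. Different orbits of $Sp$ thus have rows in different orbits, and adding tests preserves this. They therefore belong to different locations of the canonical DRA. Consequently,

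$$Sp\text{ has at most } n \text{ orbits},\qquad U\text{ has at most } t+1 \text{ orbits},\qquad\text{words of } U\text{ have at most } n\text{ actions.}\tag{2}$$

When this process stops, each $s\in U\setminus Sp$ has a word $\lfloor s\rfloor\in Sp$ with the same row.

Every data word outside $Sp$ has exactly one prefix of one of the following two types, called its *exit*:

1. a word $s\in U\setminus Sp$;
2. a string $ux\notin P$, where $u\in P$ is not a data word and $x$ is a value occurring in $u$.

Fix one representative of each orbit of exits. We seek a data language $H$ that agrees with $\mathcal L$ on $Sp$ and satisfies, at the representatives,

$$H_s=H_{\lfloor s\rfloor},\tag{H1}$$

$$H_{ux}=H_{uy}[y:=x]\qquad(y\text{ fresh}).\tag{H2}$$

We define $H$ in steps, without any queries. Step $2N$ imposes (H1), and step $2N+1$ imposes (H2), with all residuals truncated at $N$. Each step is extended to whole orbits by renaming.

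The right sides use only verdicts already set. Indeed, any exit of $\lfloor s\rfloor v$ is longer than $\lfloor s\rfloor$. Any exit of $uyv$ is either longer than $uy$, or equal to $uy$ and of type 1. By Proposition 1, the steps agree with one another and accept only data words.

A step is *blocked* if the right side of (H1) is not supported by the values of $s$, or if the right side of (H2) is undefined. If the first block occurs at step $2N$ or $2N+1$, then $H$ is already defined up to length $N$. Our hypothesis is then $H|_N$, which is regular because its words have bounded length.

If no step is blocked, our hypothesis is $H$. It satisfies (H1) and, by Proposition 1.3, also (H2). To see that it is regular, let $\mathcal R$ consist of the residuals $H_u$ with $u\in P$ and the behavior that rejects everything. This is a finite union of orbits. Consider $H_u\in\mathcal R$, where by (H1) we may assume $u\notin U\setminus Sp$. Let an edge at the root of $K(H_u)$ spell $d$. There are three cases.

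- If $ud$ is not a prefix of any data word, then $H_{ud}$ rejects everything.
- Otherwise, if $d$ is an action or a fresh value, then $ud\in P$ by Definition 3.
- Otherwise $d$ is tested, and $ud\in P$ by (H2) and Proposition 1.2.

So all residuals along paths of $K(H)$ lie in $\mathcal R$, and $H$ is regular by the Fact. We obtain:

**Proposition 4.** The table determines a regular hypothesis without further queries. □

The learner submits the canonical DRA of this hypothesis.

*Remark.* This DRA can be found effectively. An equation $R[y:=x]=R'$ between residuals of a regular language is decidable. If it is false, it fails at some truncation, where there are only finitely many trees to try. If it is true, its witness $K(R)$ is the unfolding of a finite automaton, which can be found by enumeration and verified by reachability in a product automaton. So we can compute canonical DRAs, and we can check whether a given DRA meets the conditions on $H$. It remains to run the steps in parallel with a search for such a DRA.

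### 3.3 Hypothesis validation

An *error* is a word on which $H$ is defined and differs from $\mathcal L$. No error lies in $Sp$. After renaming, an error therefore has the form $sv$ for a representative exit $s$, and we put $N=|v|$.

A counterexample has at most $(p+1)m$ letters. It is an error unless the hypothesis was a truncation $H|_N$ and the counterexample is longer than $N$. In that case we turn to the blocked step instead. Either way, we have an error or a block at some exit, with $N\le(p+1)m$. We now either improve the table or find an error whose verdict was set at an earlier step.

**A: The exit is $ux$, of type 2.** Put $R=H_{uy}|_N$, and let $X$ be the set of values in $uy$. Any $p+1$ consecutive letters of a data word include an action. So the strings accepted by $R$ are $(N,pm)$-small, and so is $v$ in the case of an error.

Take the certificate $W$ of Proposition 3, using (a) for an error $uxv$ and (b) for a block. Query the data words in $uyW$. Any disagreement with $H$ is an earlier error. If there is none, then $L':=\mathcal L_{uy}[y:=x]$ is either undefined or satisfies

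$$L'(v)=H(uxv)\ne\mathcal L(uxv).$$

By Proposition 1.2, the root of $K(\mathcal L_u)$ tests $x$. Since $u$ is essential, so is $ux$. We complete it with fresh values and add this new orbit to $U$.

**B: The exit is $s$, of type 1.** Put $s'=\lfloor s\rfloor$. There is a string $v$ with $|v|\le N$ and $\mathcal L(sv)\ne H(s'v)$. For an error, this is (H1). For a block, $H_{s'}|_N$ distinguishes two strings related by a renaming that fixes $s$. Since $\mathcal L_s$ does not distinguish them, one query tells which to take.

Query $s'v$. Either it is an earlier error, or

$$\mathcal L(sv)\ne\mathcal L(s'v).$$

In the latter case, let $M$ be the least support of the common row of $s$ and $s'$. We *trim* $v$ for $s$ as follows. Look for a value of $s$ outside $M$ that occurs in the suffix and can be replaced there, throughout, by a fresh value without changing the verdict after $s$. Replace it, and repeat as long as possible. Add the resulting suffix to $V$, with the values it shares with $s$ as its slots. Do the same for $s'$, starting again from $v$. This costs $O((pm)^2)$ queries.

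A slot outside $M$ belongs to the least support of the corresponding new row, because exchanging it with a fresh value changes an entry. All slots therefore lie in $\mathrm{supp}(\mathcal L_s)$ or $\mathrm{supp}(\mathcal L_{s'})$, respectively. With (2), this gives:

$$\text{every test has at most }\min(r,np)\text{ slots.}\tag{3}$$

If neither row's least support grows, then the slots of both tests are exactly the values of $M$ in $v$. The two tests then coincide up to the choice of their other values. With its own slots as $\bar d$, this test yields $\mathcal L(sv)$ after $s$ and $\mathcal L(s'v)$ after $s'$. So the two rows now differ.

We started at a step numbered $O(pm)$, and each repetition of A or B moves to an earlier step. Hence:

**Proposition 5.** With $O(pm\,3^{pm})$ membership queries, a counterexample yields either a new orbit of $U$ or at most two new tests. The tests satisfy (3). They enlarge the least support of a row or separate two previously equal rows. □

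### 3.4 Correctness and complexity

By (2), at most $t$ rounds end by adding an orbit to $U$. To count the others, fix one residual $R$ for each location of the canonical DRA. Every row of the table is a renaming of one of these $n$ rows $\mathrm{row}(R)$. As tests are added, three things change monotonically.

1. The least support of $\mathrm{row}(R)$ grows within $\mathrm{supp}(R)$. This happens at most $r$ times per location.
2. The number of orbits represented by the $n$ rows grows. This happens fewer than $n$ times.
3. The group of permutations of $\mathrm{supp}(R)$ that fix $\mathrm{row}(R)$ shrinks. This happens at most $2r$ times per location, since a strict chain of subgroups of the symmetric group on $r\ge2$ points has length at most $2r-3$ [2].

Every round that adds tests causes one of these changes. Suppose that the first two do not occur. By Proposition 5, the rows of $s$ and $s'$ were equal and are now different. Both still have least support $M$, and some renaming $\pi$ maps the new row of $s$ to that of $s'$. Then $\pi(M)=M$, so we may take $\pi$ to be the identity outside $M$. It fixes the old row of $s$ but not the new one, which is the third change.

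So one of the first $t+n+3nr+1$ equivalence queries is answered *yes*, and the automaton submitted in it is the canonical DRA of $\mathcal L$.

The final table has $O(t)$ orbits of words and $O(nr)$ tests. To evaluate a test with $j$ slots after a word of $U$, we give each slot either one of that word's at most $np$ values or a fresh value. By (3), this takes at most

$$(np+1)^j=(np)^j\Big(1+\frac1{np}\Big)^j\le3\,(np)^r$$

queries. Adding the cost of Proposition 5 for each round gives the theorem of Howar et al.:

**Theorem 1.** Let $\mathcal L$ be a regular data language whose canonical DRA has $n$ locations, $t$ transitions, and at most $r$ registers. Suppose that actions have arity at most $p$ and counterexamples have at most $m$ actions, where $p,r,m\ge1$. A learner that knows only the actions can infer this DRA with $O(t+nr)$ equivalence queries and

$$O\big(tnr\,(np)^r+(t+nr)\,pm\,3^{pm}\big)$$

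membership queries. □

## 4 Example run

We use a reduced form of the login example of [9]. Let $\mathcal L$ accept exactly the words $\mathbf{reg}\,a\,b\;\mathbf{in}\,a\,b$, where $a=b$ is allowed. The first hypothesis rejects everything. Suppose the counterexample is $\mathbf{reg}\,a\,a\;\mathbf{in}\,a\,a$.

Its exit $\mathbf{reg}\,a\,a$ has type 2. With $b$ as the fresh value, the certificate consists of the four strings $\mathbf{in}\,c\,d$ with $c,d\in\{a,b\}$. Querying them reveals the earlier error $\mathbf{reg}\,a\,b\;\mathbf{in}\,a\,b$, whose exit has type 1. Case B produces the test $\mathbf{in}\,a\,b$ with two slots, and $\mathbf{reg}\,a\,b$ joins $Sp$.

If the same counterexample is returned twice more, case A certifies first $\mathbf{reg}\,a\,b\;\mathbf{in}\,a$ and then $\mathbf{reg}\,a\,b\;\mathbf{in}\,a\,b$ as essential. A fourth counterexample, $\mathbf{in}\,c\,d\;\mathbf{reg}\,a\,b\;\mathbf{in}\,a\,b$, separates the sink from the initial location. The fifth hypothesis is correct. The accidental equality in $\mathbf{reg}\,a\,a$ never enters the table, since (H2) supplies its residual.

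## 5 Conclusions

The query bounds for canonical register automata follow from a recursion for substitution and a Rivest–Schapire analysis of two equations. A failure of one equation yields a transition. A failure of the other yields a location, a register, or a broken symmetry. We leave open whether the hypotheses can be computed efficiently enough for use in a learning tool.
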